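\documentclass[aps,prd,nofootinbib,twocolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand\eps{\varepsilon}
\newcommand\DKL{D_{\textup{KL}}}
\newcommand\DsKL{D_{\textup{sKL}}}
\newcommand\vp{\mathbf{p}}
\newcommand\vq{\mathbf{q}}
\newcommand\vx{\mathbf{x}}
\newcommand\vy{\mathbf{y}}
\newcommand\dd{\textup{d}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Averaging the shifted KL divergence over noise without saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The shifted Kullback-Leibler (sKL) divergence extends the KL divergence to approximate probability vectors with negative entries.
Pfahler et al.\ proved that its average under Gaussian noise of strength $\sigma$ equals the KL divergence plus an explicit multiple of $\sigma^2$, up to $\mathcal O(\sigma^4)$.
Their proof uses two saddle-point analyses, one of which splits into further cases.
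We give a short elementary proof.
After symmetrization, the Taylor remainder of each summand is $x^6$ times an integrable function, and its average is bounded by scaling alone.
The argument also gives the next coefficient and an error bound valid for all $\sigma$.
It extends to a large class of symmetric noise distributions and, for Gaussian noise, to every shift function for which the average is finite.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Statistical models are often fitted by minimizing the Kullback-Leibler (KL) divergence~\cite{Kullback_1951}
\begin{equation*}
    \DKL(\vp\|\vq)=\sum_i p_i\log\frac{p_i}{q_i}
\end{equation*}
between a data distribution $\vp$ and a model distribution $\vq$.
If $\vq$ is only computed approximately, a single entry pushed below zero makes this expression meaningless.
Pfahler, Georg, Schill, Klever, Grasedyck, Spang, and Wettig~\cite{Pfahler_2024} repaired this by shifting the affected entries of both vectors, which leads to the \emph{shifted KL (sKL) divergence}.

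The main theoretical justification of their method is Theorem~3 of~\cite{Pfahler_2024}.
It says that small Gaussian noise on $\vq$ biases the sKL divergence only at second order, with a coefficient that does not depend on the function used to choose the shift.
This coefficient is easy to guess from the Taylor series of the logarithm.
The work lies in controlling the error, since at every noise level the noise reaches the singularity of the logarithm and the shifted region behind it.

Here, we prove the theorem in full with one estimate on the whole real line.
The ingredients are the series of $\log(1-u)$, the integrability of a logarithmic singularity, two Gaussian moments, and the boundedness of $t^6e^{-t^2/2}$.

\subsection{Related work}\label{sec:related}
The only earlier proof of the theorem known to us is the one in~\cite{Pfahler_2024}.
It cuts the noise integral where the perturbed entry changes sign.
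One part is expanded about an interior saddle point to next-to-leading order.
The other is expanded about an endpoint, with a separate calculation involving the gamma and digamma functions if the shift function vanishes at zero.
That analysis also determines the leading behavior of the exponentially small contribution of negative entries.
This information is not part of the theorem, and we neither need nor recover it.

One could instead adapt the textbook justification of Laplace's method~\cite{deBruijn_1958,Olver_1974}.
This means choosing a window around the peak, bounding the Taylor remainder inside it, showing that the outside is exponentially small, and comparing truncated moments with full ones.
Our proof has no window, and hence no tail estimates or truncated moments.

Averaging a Taylor polynomial is known in statistics as the delta method for moments.
Its standard versions concern bounded or polynomially bounded functions~\cite{Cramer_1946,Oehlert_1992}, whereas the summands of the sKL divergence are not even locally bounded.

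We borrow our estimate from the theory of approximate identities.
In the proof of Bochner's lemma, as presented by Parzen~\cite[Theorem~1A]{Parzen_1962}, the tail of a convolution with a kernel $K$ is bounded by the $L^1$ norm of the function times a supremum of $|tK(t)|$.
What we add is the observation that, after symmetrization, the same estimate with a sixth power controls the entire error in the sKL problem.

The rest of the paper has the following plan.
\Cref{sec:theory} recalls the definitions, states the theorem, and explains the idea.
\Cref{sec:application} applies the argument to other noise distributions and other shifts, and \cref{sec:outlook} concludes.
The proofs are in \cref{sec:proofs}, whose first subsection is the complete proof of the main theorem.

\section{Theory}\label{sec:theory}

\subsection{The sKL divergence}
Let $\vp\in\mathbb R^n$ be a probability vector, and let $\vy\in\mathbb R^n$ have entries of either sign.
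Given shifts $\eps_i\ge0$, the sKL divergence of~\cite{Pfahler_2024} is
\begin{equation}\label{eq:sKL}
    \DsKL(\vp\|\vy)=\sum_i(p_i+\eps_i)\log\frac{p_i+\eps_i}{y_i+\eps_i}\,,
\end{equation}
where a term with $p_i+\eps_i=0$ counts as zero.

\subsection{Parameter choice}
Throughout, we use the dynamic choice of~\cite{Pfahler_2024},
\begin{equation}\label{eq:dynamic}
    \eps_i=\begin{cases}
        |y_i|+f(|y_i|)\,, & p_i>0\text{ and }y_i\le0\,,\\
        0\,, & \text{otherwise}\,,
    \end{cases}
\end{equation}
with a shift function $f\ge0$.
Indices with $p_i=0$ then contribute nothing, so all sums over $i$ below are restricted to $p_i>0$.

We call $f$ a \emph{sum of power laws} if it is not identically zero and $f(z)=\sum_ka_kz^{b_k}$ for $z>0$, with finitely many real $a_k$ and $b_k$.
Coefficients and exponents may be negative as long as $f\ge0$.
In particular, $f$ may blow up at the origin or have positive zeros, as $f(z)=(z-1)^2$ does.

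\subsection{Negative entries due to Gaussian noise}
We now set $\vy=\vq+\vx$ and write $\langle\,\cdot\,\rangle$ for the average over the noise $\vx$.
\Cref{eq:main} below is Theorem~3 of~\cite{Pfahler_2024}, and \cref{eq:sharp} is the stronger form that our proof produces.

\begin{theorem}\label{thm:noise}
    Suppose that the probability vectors $\vp,\vq\in\mathbb R^n$ satisfy $q_i>0$ for all $i$ with $p_i>0$, and that the shifts are given by \cref{eq:dynamic} with a nonnegative sum of power laws $f$.
    If the $x_i$ are independent centered Gaussians of variance $\sigma^2$, then, as $\sigma\to0$,
    \begin{align}
        &\big\langle\DsKL(\vp\|\vq+\vx)\big\rangle\notag\\
        &\quad=\DKL(\vp\|\vq)+\sigma^2\sum_i\frac{p_i}{2q_i^2}+\mathcal O(\sigma^4)\,.\label{eq:main}
    \end{align}
    More precisely, with $\kappa=3$ and a constant $C$ independent of $\sigma$, we have for all $\sigma>0$
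    \begin{align}
        \bigg|&\big\langle\DsKL(\vp\|\vq+\vx)\big\rangle-\DKL(\vp\|\vq)\notag\\
        &\quad-\sigma^2\sum_i\frac{p_i}{2q_i^2}-\kappa\sigma^4\sum_i\frac{p_i}{4q_i^4}\bigg|\le C\sigma^5\,.\label{eq:sharp}
    \end{align}
\end{theorem}

\noindent
The idea of the proof, which is given in \cref{proof:noise}, is that symmetric noise only sees the even part of a summand.
We write this even part as its Taylor polynomial of degree four plus $x^6r(x)$.
Since there is no term of degree five, $r$ is bounded near the origin, and since six exceeds four by two, $r$ is integrable at infinity.
All singularities and all dependence on $f$ are thus absorbed in the number $\int\dd x\,|r(x)|$, which does not involve $\sigma$.
The product of $x^6$ and the noise density is at most a constant times $\sigma^5$ by scaling, and \cref{eq:sharp} follows.

\section{Application}\label{sec:application}

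\subsection{Other noise distributions}
It is remarked in~\cite{Pfahler_2024} that non-Gaussian noise would call for an analysis of its own.
Our proof does not use exponential decay, so it handles many distributions at once.

\begin{theorem}\label{thm:general_noise}
    Let $\vp$, $\vq$, and $f$ be as in \cref{thm:noise}.
    Let $\varphi$ be an even probability density of variance $1$ such that $t^6\varphi(t)$ is bounded.
    If each $x_i$ has density $\varphi(x/\sigma)/\sigma$, then \cref{eq:sharp} holds for all $\sigma>0$ with $\kappa=\int\dd t\,t^4\varphi(t)$.
    The $x_i$ need not be independent.
\end{theorem}

\noindent
Examples are uniform, Laplace, and logistic noise, as well as Student noise with at least five degrees of freedom.

\subsection{Other shift functions}
For Gaussian noise, the appendix of~\cite{Pfahler_2024} also discusses shift functions that are not sums of power laws.
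Inserting a weight into our estimate covers these without any case distinction.

\begin{theorem}\label{thm:general_shift}
    Let $\vp$, $\vq$, and $\vx$ be as in \cref{thm:noise}, and let $f$ be measurable and positive almost everywhere.
    If $\langle\DsKL(\vp\|\vq+\vx)\rangle$ is finite at one noise level $\sigma_0>0$, then \cref{eq:sharp} holds with $\kappa=3$ for $0<\sigma\le\sigma_0/\sqrt2$.
\end{theorem}

\noindent
The finiteness assumption cannot be weakened, since \cref{eq:main} implies it.

\section{Summary and Outlook}\label{sec:outlook}
We have derived the small-noise expansion of the average sKL divergence from one exact identity and one scaling bound.
The shifted region only has to be checked for integrability, and no asymptotic evaluation of an integral is needed.

As in~\cite{Pfahler_2024}, the vectors $\vp$ and $\vq$ are held fixed, and the error constant depends on them.
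The results therefore do not describe entries $q_i$ that shrink along with $\sigma$.
Such entries can turn negative with a probability that does not tend to zero, so this regime would be the natural one in which to compare different shift functions.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \cref{thm:noise}}\label{proof:noise}
By linearity, it suffices to treat one index with $p_i>0$, which we drop from the notation.
As a function of the noise, the summand in \cref{eq:sKL} is
\begin{equation*}
    h(x)=\begin{cases}
        p\log\dfrac{p}{q+x}\,, & x>-q\,,\\[2ex]
        \big(s+f(z)\big)\log\Big(1+\dfrac{s}{f(z)}\Big)\,, & x<-q\,,
    \end{cases}
\end{equation*}
where $z=|q+x|$ and $s=p+z$.

We first check that $h$ is locally integrable and $\mathcal O(x^2)$ as $|x|\to\infty$.
This is clear for the first branch.
For the second, the inequalities $f\log(1+s/f)\le s$ and $1+s/f\le(1+s)\max(1,1/f)$ give
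\begin{equation}\label{eq:growth}
    0\le h(x)\le s\big(1+\log(1+s)+|\log f(z)|\big)\,.
\end{equation}
Near any $z_0\ge0$ we have $f(z)\sim c|z-z_0|^b$ for some $c>0$ and $b\in\mathbb R$.
For $z_0=0$ this is the lowest power in $f$.
For $z_0>0$ it is the first nonzero Taylor term, which exists because $f$ is analytic on $(0,\infty)$ and not identically zero.
Hence the zeros of $f$ are isolated, so that $h$ is defined almost everywhere, and $\log f$ is locally integrable on $[0,\infty)$.
As $z\to\infty$, the highest power in $f$ gives $\log f(z)=\mathcal O(\log z)$.
By \cref{eq:growth}, $h$ has both properties.
In particular, $\langle|h|\rangle$ is finite.

Next, we define $r$ almost everywhere on $\mathbb R$ by
\begin{equation}\label{eq:identity}
    \frac{h(x)+h(-x)}2=p\log\frac pq+\frac{px^2}{2q^2}+\frac{px^4}{4q^4}+x^6r(x)\,.
\end{equation}
For $|x|<q$, the left-hand side equals
\begin{equation*}
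    p\log\frac pq-\frac p2\log\Big(1-\frac{x^2}{q^2}\Big)\,,
\end{equation*}
so $-\log(1-u)=u+u^2/2+\mathcal O(u^3)$ shows that $r$ is bounded near $0$.
By the two properties of $h$, the function $r$ is locally integrable away from $0$ and $\mathcal O(x^{-2})$ at infinity.
Thus $\|r\|_1=\int\dd x\,|r(x)|$ is finite.

Finally, we average \cref{eq:identity}.
The noise has density $\varphi(x/\sigma)/\sigma$ with $\varphi(t)=e^{-t^2/2}/\sqrt{2\pi}$.
It is symmetric, with $\langle x^2\rangle=\sigma^2$ and $\langle x^4\rangle=\kappa\sigma^4$, so
\begin{equation*}
    \langle h\rangle=p\log\frac pq+\sigma^2\frac{p}{2q^2}+\kappa\sigma^4\frac{p}{4q^4}+\big\langle x^6r(x)\big\rangle\,.
\end{equation*}
With $M=\sup_tt^6\varphi(t)<\infty$, the last term satisfies
\begin{align}
    \big|\big\langle x^6r(x)\big\rangle\big|
    &\le\sigma^5\int_{-\infty}^\infty\dd x\,|r(x)|\Big(\frac x\sigma\Big)^6\varphi\Big(\frac x\sigma\Big)\notag\\
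    &\le M\|r\|_1\,\sigma^5\,.\label{eq:scaling}
\end{align}
Summing over the indices gives \cref{eq:sharp}, and hence \cref{eq:main}.
\qed

\subsection{Proof of \cref{thm:general_noise}}
The functions $h$ and $r$ of \cref{proof:noise} do not depend on the noise distribution.
The bound $\varphi(t)\le Mt^{-6}$ shows that $\kappa$ is finite.
It also shows that $\langle|h|\rangle$ is finite, because $h$ is bounded near $0$, locally integrable, and $\mathcal O(x^2)$ at infinity.
The last paragraph of \cref{proof:noise} now applies unchanged with the given $\varphi$.
It involves only one $x_i$ at a time, so independence is not used.
\qed

\subsection{Proof of \cref{thm:general_shift}}
Define $h$, $r$, $\varphi$, and $M$ as in \cref{proof:noise}, and put $w(x)=e^{-x^2/(2\sigma_0^2)}$.
The first branch of $h$ is integrable against $w$, and the second is nonnegative.
Finiteness of the average at $\sigma_0$ therefore implies that $hw$ is integrable for every index.
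Since $w$ is even and $r$ is still bounded near $0$, \cref{eq:identity} shows that $rw$ is integrable as well.

For $\sigma\le\sigma_0/\sqrt2$ we have
\begin{equation*}
    \varphi\Big(\frac x\sigma\Big)
    =e^{-x^2/(4\sigma^2)}\varphi\Big(\frac{x}{\sqrt2\sigma}\Big)
    \le w(x)\,\varphi\Big(\frac{x}{\sqrt2\sigma}\Big)\,.
\end{equation*}
Thus $\langle|h|\rangle$ is finite, and $(x/\sigma)^6\varphi(x/\sigma)\le8Mw(x)$.
We can therefore average \cref{eq:identity} as before, with $8M\|rw\|_1$ in place of $M\|r\|_1$ in \cref{eq:scaling}.
\qed

\end{document}
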